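# Polynomial-Time Influence Learning from Checkpoints for Bounded Local Models in Exponentially Forgetting Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based abstraction lets an agent plan in a small local model, provided that it can predict the influence of the rest of the system. Known loss bounds say how accurate this prediction must be. They do not say when an accurate predictor of manageable size exists or can be learned.

We answer both questions for external systems that forget exponentially: two copies that receive the same adaptively chosen inputs can be coupled so that their influence sources agree after about $\tau$ steps. Suppose that the local model is known and that its states, actions, observations and influence sources each take at most $s$ values. From a black-box simulator whose states can be saved and restored, we learn a finite automaton that predicts the influence over horizon $h$ with mean error at most $\varepsilon$ under every policy. Its size, the number of simulator calls and the remaining computation are $(h/\varepsilon)^{s^{O(\tau)}}$, whatever the size of the external system. For fixed $s$ and $\tau$, this is a fully polynomial additive approximation scheme for history-dependent best responses. It needs neither observability nor filter stability.

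We also prove three lower bounds. The degree of the polynomial must be $s^{\Omega(\tau)}$, no subexponential forgetting rate guarantees polynomial size, and learning from trajectories of local variables and influence sources can need $2^{\Omega(h)}$ episodes.

## 1 Introduction

An agent in a large networked system often depends directly on only a few variables. *Influence-based abstraction* (IBA) [2] keeps these variables in a local model. It replaces everything else by an influence, the conditional law of the adjacent external variables given the local history. No value is lost, but the influence is a table with exponentially many rows, each of which poses an inference problem in the whole system.

Congeduti, Mey and Oliehoek [1] proposed learning the influence from simulated trajectories. For fully observable local models, they bounded the value loss by the largest prediction error over all histories. Their sample-based bound needs data for every history, and they left mean errors and partial observability open. Learned influences have since performed well in experiments [3, 4]. Behind this programme lies a basic question: when can the influence of a very large system be represented and learned at polynomial cost?

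One would expect a system that quickly forgets its state to have an influence that depends only on the recent past. This is false. In Section 3.4 we give a system that forgets in two steps, although its influence depends on the entire history. For that system, no loss function and no exploration strategy make learning from trajectories efficient.

We show that forgetting is nevertheless sufficient. The predictor needs a recurrent memory, and the learner needs to restart the simulator from saved states. Our contributions are:

1. An algorithm that learns, from such checkpoints, an influence with small mean error under all policies. For known local models of bounded size and bounded forgetting time, its cost is polynomial and independent of the external system's size.
2. Under the same assumptions, an approximation scheme for best responses and a test for approximate Nash equilibria. Both allow partially observable local models.
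3. Lower bounds showing that trajectories cannot replace checkpoints, that the degree of the polynomial has the right form, and that the exponential rate cannot be weakened.

## 2 Related work

A best-response problem is a partially observable Markov decision process (POMDP). Most guarantees for large horizons rest on the filter forgetting its initialization [5, 6, 7, 8], usually because the whole state mixes in one step. Golowich, Moitra and Rohatgi [9] obtain quasipolynomial planning from observability. Dobson, Jog and Shiu [10] extend this to decodable POMDPs without using filter stability. Both results take an explicit model whose observations are informative about the entire state. They allow large alphabets, so their assumptions are incomparable with ours.

Trajectory trees [11] are independent of the number of states but exponential in the horizon. Hsu, Lee and Rong [12] plan efficiently when the reachable beliefs are assumed to have a small cover. We prove such a property for typical beliefs and use it without access to the beliefs' coordinates. Weak interaction has been exploited in networks to optimize local Markov policies [13]. Conditional queries allow hidden Markov models to be learned at a cost polynomial in the number of states [14], and separations between forms of simulator access are known in other settings [15, 16]. We know of no earlier polynomial or quasipolynomial guarantee under our forgetting assumption.

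Our proof combines several known ideas: an inequality of Doeblin–Fortet type [17], Maurey's sampling argument [18], zooming quantizers [19], and point-based backups evaluated by simulation [20, 21]. The example in Section 3.4 joins a combination lock to the kind of unstable filter found by Kaijser [22].

## 3 Background

### 3.1 Sequential Decision Making Framework

We fix the policies of all agents but one and a horizon $h\ge2$. The global state is $(x_t,z_t)$, with initial law $b$. The *local state* $x_t$ lies in $X$. The *external state* $z_t$ lies in an arbitrary finite set and includes the other agents' memories and actions. The *influence sources* are $y_t=g_t(z_t)\in Y$.

When the agent takes action $a_t\in A$, two independent draws are made:
$$
(x_{t+1},o_t)\sim T_t(\cdot\mid x_t,y_t,a_t),\qquad z_{t+1}\sim P_t(\cdot\mid z_t,u_t).
$$
Here $o_t\in O$ is the observation, and $u_t=(x_t,a_t)\in U=X\times A$ is the *input* to the external system. The sets $X,Y,A,O$ have at most $s$ elements each, where $s\ge 2$.

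A policy chooses $a_t$ from the history $d_t=(a_0,o_0,\dots,a_{t-1},o_{t-1})$. Its value is $V^\pi=\mathbb E^\pi\sum_{t<h}R_t(x_t,a_t)$, where $|R_t|\le|R|$. The best-response value is $V^*=\max_\pi V^\pi$. The local model is *fully observable* if $x_0$ is fixed and $o_t=x_{t+1}$.

### 3.2 Influence-Based Abstraction

The exact influence is $I_t(x,y\mid d_t)=\mathbb P(x_t=x,y_t=y\mid d_t)$, which does not depend on the agent's policy. In the fully observable case it is the influence point of [1], with the whole local history as d-set.

**Definition 1 (Finite-memory AIP).** An *approximate influence point* (AIP) of size $S$ has at most $S$ memory states at each time, a fixed initial memory $q_0$, deterministic updates $q_{t+1}=\varphi_t(q_t,a_t,o_t)$, and distributions $\hat I_t(\cdot\mid q_t)$ on $X\times Y$. Its *error* is
$$
\max_\pi\max_{t<h}\ \mathbb E^\pi\big\|I_t(\cdot\mid d_t)-\hat I_t(\cdot\mid q_t)\big\|_1 .
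$$

Randomized policies are mixtures of deterministic ones, so deterministic policies suffice in both maxima over $\pi$.

### 3.3 Forgetting

A *Markov coupling* specifies a coupling of $P_t(\cdot\mid z,u)$ and $P_t(\cdot\mid z',u)$ for all $t,z,z',u$. Start two coupled copies at time $t$ in $z$ and $z'$. Feed them the same inputs, chosen by any rule that sees the past of both. Let $D$ be the largest $j\in\{0,\dots,h-t\}$ with $y_{t+j}\ne y'_{t+j}$, or $-\infty$ if there is none.

**Definition 2 (Forgetting).** The external system has *profile* $\gamma$ if some Markov coupling gives $\mathbb P(D\ge j)\le\gamma(j)$ for all $j\ge0$, all $t,z,z'$ and all input rules. For an integer $\tau\ge1$, it is *$\tau$-forgetting* if it has profile $2^{1-j/\tau}$.

Only the influence sources have to agree, and the local state need not forget at all. The definition covers systems that reset to a fixed law with probability $1/\tau$ at each step. It covers systems whose sources depend on only the last $\tau$ inputs and noise variables. It also covers networks of any size under Dobrushin's condition.

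**Observation 1.** Let $z=(z^i)_i$ range over a product space, with coordinates updated independently given $(z,u)$. Suppose that changing $z^l$ alone changes the law of the next $z^i$ by at most $c_{il}$ in total variation, and that $\sum_l c_{il}\le\alpha<1$ for all $i$. If $y$ depends on at most $r\ge1$ coordinates, then the system is $\tau$-forgetting with $\tau=\lceil (1-\alpha)^{-1}\ln(2r/(1-\alpha))\rceil$.

### 3.4 Influence in a Relay Problem

Let $h=2n+4$ and let all alphabets be binary. The external system has a secret key $\kappa=(\kappa_0,\dots,\kappa_{n-1})$. Its state is $(\xi_t,y_t)$, where $\xi_t$ is a fresh fair bit at every step. The sources are $y_0=\xi_0$, then
$$
y_{t+1}=\begin{cases}\xi_t\oplus\xi_{t+1}&\text{if }a_t=\kappa_t,\\ \text{a fresh fair bit}&\text{otherwise,}\end{cases}\qquad t<n,
$$
then $y_{n+1}=\xi_n$, and zero afterwards.

The local model is fully observable, with $x_{t+1}=y_t$ for $t\le n$. At time $n+1$ the agent makes a guess, and $x_{n+2}=\mathbf 1\{a_{n+1}=y_{n+1}\}$. The local state then freezes and is paid as the reward in each of the last $h/2$ steps. There are no other rewards.

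Two copies that share their fresh bits coincide after two steps, so the system is $1$-forgetting. Yet an agent that plays the key knows that $y_{n+1}=y_0\oplus\dots\oplus y_n$, and earns $h/2$. It needs every observation, but only one bit of memory.

## 4 Learning Approximate Influence Representations

The learner knows the local model and $\tau$. It knows neither the external dynamics nor the coupling.

**Definition 3 (Checkpoint simulator).** A call either draws $(x_0,z_0)\sim b$, or takes a previously returned $z_t$ and an input $u\in U$ and draws $z_{t+1}\sim P_t(\cdot\mid z_t,u)$ afresh. External states are returned as *checkpoints*: handles that reveal only the influence sources.

The *cost* of an algorithm counts simulator calls, local random draws and arithmetic operations.

We need some notation. A *word* $w$ is a sequence of action–observation pairs, whose starting time will be clear from context. The matrix entry $K_w(\omega,\omega')$ is the probability that the actions of $w$, played from global state $\omega$, produce the observations of $w$ and end in $\omega'$. For a deterministic policy $\pi$, let $\pi_j$ be the set of words of length $j$ whose actions agree with $\pi$. Then $|\pi_j|\le s^j$, and $\sum_{w\in\pi_j}K_w$ is a stochastic matrix.

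Signed measures $v$ on global states are row vectors. We write $v(f)$ for the integral of $f$, and $\bar v$ for the image of $v$ on $X\times Y$.

A *test* is a decision tree that chooses actions from the observations it receives and stops no later than time $h$. It then pays $\chi(x,y)\in\{-1,1\}$, where the function $\chi$ depends on the leaf. We identify a test $\psi$ with its expected payoff as a function of the starting state. The *predictive seminorm* is
$$
\|v\|_*=\max_\psi v(\psi).
$$

Algorithm 1 works in blocks of logarithmic length. It simulates the successors of a set of representative beliefs and merges those that are close in this seminorm. Merging is decided for all successors of a belief at once, because only the typical successors have a small cover.

**Algorithm 1 (Influence Learning from Checkpoints).** Put
$$
\theta=\frac{\varepsilon}{14h},\qquad n=\Big\lceil\log_2\frac{16}{\theta^2}\Big\rceil,\qquad m=48\tau n,\qquad \mathcal R_0=\{b\}.
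$$
For $j=0,1,\dots$ do the following.

1. *Simulate.* For each $q\in\mathcal R_j$ and each word $w$ of length at most $\min(m,h-jm)$, make $N$ independent runs from $q$ with the actions of $w$ (Appendix A.4 specifies $N$). Let $\hat p_{qw}$ be the fraction of runs that produce the observations of $w$. Let $r_{qw}$ be the empirical law of the final states of those runs, or the final state of any run if $\hat p_{qw}=0$. Stop if $(j+1)m>h$.
2. *Compare.* Estimate all distances $\|r_{qw}-r_{q'w'}\|_*$ with $|w|=|w'|=m$ to within $\theta$, using Lemma 1.
3. *Merge.* Start with $\mathcal R_{j+1}=\emptyset$ and treat each $q\in\mathcal R_j$ in turn. Call a word $w$ of length $m$ *covered* if some current member of $\mathcal R_{j+1}$ has estimated distance at most $2\theta$ from $r_{qw}$.
   - If, for some policy $\pi$, the uncovered words in $\pi_m$ have $\sum\hat p_{qw}>\theta$, call $q$ *new*. Add all $r_{qw}$ with $|w|=m$ to $\mathcal R_{j+1}$, and set $\Phi(q,w)=r_{qw}$.
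   - Otherwise let $\Phi(q,w)$ be a member of $\mathcal R_{j+1}$ that covers $w$, or any member if there is none.

The memory of the resulting AIP is the pair $(q,w)$, where $w$ is the word seen so far in the current block. Its prediction is $\bar r_{qw}$. When $w$ reaches length $m$, the memory becomes $\Phi(q,w)$ with the empty word.

## 5 Theoretical Bounds

We state the guarantees first, then the two results on which they rest, and finally the lower bounds. The proofs are in Appendices A and B.

### 5.1 Prediction Error and Value Loss

**Theorem 1.** Let the external system be $\tau$-forgetting, and let the local model be known, with $|X|,|Y|,|A|,|O|\le s$. Let $\varepsilon,\delta\in(0,1)$. Given a checkpoint simulator, Algorithm 1 returns with probability at least $1-\delta$ an AIP of error at most $\varepsilon$ and size $(h/\varepsilon)^{s^{O(\tau)}}$. Its cost is $(h/\varepsilon)^{s^{O(\tau)}}\log(2/\delta)$. The implied constants are absolute.

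For fixed $s$ and $\tau$, the d-set can therefore be replaced by $O(\log(h/\varepsilon))$ bits. The algorithm does not use the rewards, so one AIP serves all local reward functions.

An AIP defines an MDP on its memory states: draw $(x,y)$ from $\hat I_t(\cdot\mid q_t)$, collect $R_t(x,a_t)$, draw $o_t$ from the local model, and update the memory.

**Corollary 1.** For an AIP of error at most $\varepsilon$, the optimal value of this MDP is within $h^2|R|\varepsilon$ of $V^*$, and its optimal policy $\hat\pi$ satisfies
$$
V^*-V^{\hat\pi}\le 2h^2|R|\varepsilon .
$$
Hence, under the assumptions of Theorem 1, a policy with total value loss at most $\varepsilon|R|$ can be found with probability $1-\delta$ at cost $(h/\varepsilon)^{s^{O(\tau)}}\log(2/\delta)$.

The displayed inequality is a standard simulation argument. It has the form of [1, Theorem 2], with the maximum over histories replaced by a mean that Theorem 1 makes small.

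### 5.2 Covering Bound

Algorithm 1 faces two difficulties. The sets $\mathcal R_j$ might grow exponentially. Also, two beliefs may be separated only by a single long test, as in the relay problem. We resolve both with an explicit cover of the typical beliefs.

Let $\rho=2^{-1/(2\tau)}$. Let $\Delta_t(z,z')$ be the maximum of $\mathbb E\rho^{-D}$ over input rules, where $\rho^{\infty}=0$. For $\ell\ge1$ define
$$
\mathcal L_t(\ell)=\{f:\ |f|\le1,\ |f(x,z)-f(x,z')|\le2\ell\Delta_t(z,z')\text{ for all }x,z,z'\},
$$
and put $\|v\|=\max_{f\in\mathcal L_t(1)}v(f)$. This seminorm is used only in the analysis.

Let $\nu_t$ be the law of $z_t$ under independent uniform inputs. Put
$$
k=16\tau,\qquad \Lambda=s^{2k},\qquad M=64s^{16k+4},\qquad J=4s^{3k}.
$$

**Definition 4 (Codebook).** A *grid* at time $t$ is obtained by drawing $\zeta_1,\dots,\zeta_M$ independently from $\nu_t$. It consists of all measures $M^{-1}\sum_{l,x}\beta_{l,x}\delta_{(x,\zeta_l)}$ with integers $|\beta_{l,x}|\le\Lambda$.

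Let $m=3kn$ and $t+m\le h$. Draw independent grids $\mathcal G_i$ at the times $t+3ki+2k$, for $0\le i<n$. The *codebook* for $[t,t+m]$ consists of all measures
$$
c=\sum_{i<n}\sigma_i\,p_iK_{w^{(i)}} .
$$
Here $w$ is any word of length $m$, $w^{(i)}$ is its suffix from the time of $\mathcal G_i$, and $p_i\in\mathcal G_i$. The scales satisfy $\sigma_0=1$ and $\sigma_{i+1}/\sigma_i\in\{1/J,2/J,\dots,1\}$.

**Theorem 2.** The codebook $\mathcal C$ has at most $2^{Hn}$ elements, where $H=s^{O(\tau)}$. If the system is $\tau$-forgetting, then for every fixed signed measure $v$ at time $t$ with $\|v\|\le1$, and every fixed deterministic policy $\pi$,
$$
\mathbb E\sum_{w\in\pi_m}\min_{c\in\mathcal C}\|vK_w-c\|\le2^{-n}.
$$

An error in the belief need not decay by itself. The proof shows that it can be halved on average every $3k$ steps, by a signed correction on $M$ random checkpoints. The number $M$ does not depend on the accuracy. The codebook can be listed without knowing the dynamics, so it also provides the points for a backward search for long tests.

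**Lemma 1.** Under the assumptions of Theorem 1, let $r,r'$ be empirical laws at time $t$, given as lists of local states and checkpoints. For $\eta\in(0,1)$, one can estimate $\|r-r'\|_*$ to within $\eta$, with probability $1-\delta$, at cost $(h/\eta)^{s^{O(\tau)}}\log(2/\delta)$.

### 5.3 Lower Bounds

The first bound applies to the learning scheme of [1], with any predictor, training loss and exploration policy.

**Theorem 3.** Consider the relay problem with $h=2n+4\ge10$, for which $s=2$ and $\tau=1$.

1. Suppose that a learner runs fewer than $2^{n-2}$ episodes from time zero, acts adaptively, and sees only the local variables and influence sources. Then for some key, the policy it returns has expected value loss at least $h/8$.
2. Every AIP that uses only the last $n$ action–observation pairs has error at least $1$.

The second bound shows that the degree $s^{O(\tau)}$ is optimal up to the constant multiplying $\tau$.

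**Theorem 4.** Let $s\ge2$ and $\tau\ge3$. For infinitely many $h$, there is a $\tau$-forgetting system with a fully observable local model and alphabets of size at most $s$ for which every AIP of error at most $1/h$ has size at least
$$
c_{s,\tau}\,h^{(s^{\lfloor\tau/3\rfloor}-1)/2},\qquad c_{s,\tau}>0 .
$$

The third identifies exactly which forgetting rates suffice.

**Theorem 5.** Fix $s\ge2$ and a positive nonincreasing profile $\gamma$ with $\gamma(0)\ge1$. There is a polynomial $p$ such that all systems with profile $\gamma$ and alphabets of size at most $s$ have AIPs of error at most $\varepsilon$ and size $p(h/\varepsilon)$, for all $\varepsilon\in(0,1)$, if and only if $\limsup_j\gamma(j)^{1/j}<1$.

## 6 Multiagent Implications

Observation 1 of [1] reduces the verification of approximate Nash equilibria to influence estimation, and leaves the estimator open in general. Theorem 1 supplies one whose mean-error guarantee is enough.

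**Observation 2.** Fix a joint policy of $G$ agents that can be simulated. Suppose that the assumptions of Theorem 1 hold for each agent when the others follow this policy. Then the largest gain from a unilateral, history-dependent deviation can be estimated to within $\varepsilon|R|$, with probability $1-\delta$, at cost $G\,(h/\varepsilon)^{s^{O(\tau)}}\log(2G/\delta)$.

Indeed, Corollary 1 estimates each best-response value, and Monte Carlo runs estimate the values of the joint policy. The result applies to networks of reactive agents that satisfy Observation 1, with no bound on the size of the network.

The forgetting assumption includes the memories of the other agents, so it generally excludes agents that keep learning. A bounded number of persistent hidden variables with bounded ranges is allowed, since they can be placed in the partially observable local state.

## 7 Conclusions and Discussion

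For local models of bounded size, exponential forgetting is exactly the rate that guarantees influence representations of polynomial size. Such representations can be learned from checkpoints at polynomial cost, even when short windows and trajectory data both fail.

Our constants are far too large for direct use, and we report no experiments. Theorem 4 shows that a large degree is unavoidable in the worst case. It would be useful to know whether Dobrushin's condition allows a degree polynomial in $\tau$. Computing equilibria also remains open, because a best response need not preserve forgetting for the other agents.

## References

[1] E. Congeduti, A. Mey, F. A. Oliehoek. Loss bounds for approximate influence-based abstraction. AAMAS, 2021. arXiv:2011.01788.

[2] F. A. Oliehoek, S. Witwicki, L. P. Kaelbling. A sufficient statistic for influence in structured multiagent environments. JAIR, 2021.

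[3] M. Suau, J. He, M. T. J. Spaan, F. A. Oliehoek. Influence-augmented local simulators: a scalable solution for fast deep RL in large networked systems. ICML, 2022.

[4] E. Congeduti, R. Rocchetta, F. A. Oliehoek. Influence learning in complex systems. TMLR, 2025.

[5] X. Boyen, D. Koller. Tractable inference for complex stochastic processes. UAI, 1998.

[6] A. D. Kara, S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. JMLR, 2022.

[7] P. Jordan, M. Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.

[8] K. Tan, Z. Xu. From POMDP theory to deep RL with particle filters. arXiv:2610.27575, 2026.

[9] N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[10] O. Dobson, V. Jog, C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

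[11] M. Kearns, Y. Mansour, A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. NIPS, 1999.

[12] D. Hsu, W. S. Lee, N. Rong. What makes some POMDP problems easy to approximate? NIPS, 2007.

[13] G. Qu, Y. Lin, A. Wierman, N. Li. Scalable multi-agent reinforcement learning for networked systems with average reward. NeurIPS, 2020.

[14] A. Liu, A. Moitra. Model stealing for any low-rank language model. STOC, 2025.

[15] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

[16] A. K. Rege. The role of generator access in autoregressive post-training. arXiv:2604.04855, 2026.

[17] W. Doeblin, R. Fortet. Sur des chaînes à liaisons complètes. Bull. Soc. Math. France, 1937.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[19] R. W. Brockett, D. Liberzon. Quantized feedback stabilization of linear systems. IEEE Trans. Automatic Control, 2000.

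[20] J. Pineau, G. Gordon, S. Thrun. Point-based value iteration: an anytime algorithm for POMDPs. IJCAI, 2003.

[21] H. Bai, D. Hsu, W. S. Lee, V. A. Ngo. Monte Carlo value iteration for continuous-state POMDPs. WAFR, 2010.

[22] T. Kaijser. A limit theorem for partially observed Markov chains. Annals of Probability, 1975.

## A Upper Bound Proofs

**Proof of Observation 1.** First, a profile $C\alpha^j$ with $C\ge1$ implies $\tau$-forgetting whenever $\tau\ge\ln(2C)/(1-\alpha)$. For $j\le\tau$ there is nothing to prove, since $2^{1-j/\tau}\ge1$. For $j>\tau$ we have $C\alpha^j\le C(2C)^{-j/\tau}\le2^{-j/\tau}$.

Now couple the coordinates independently, each by a maximal coupling. Given the past and the input, coordinate $i$ disagrees at the next step with probability at most $\sum_l c_{il}\mathbf 1\{z^l\ne z'^l\}$. By induction, each coordinate disagrees after $j$ steps with probability at most $\alpha^j$. A union bound gives the profile $r\alpha^j/(1-\alpha)$. ∎

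In Sections A.1–A.4, the system is $\tau$-forgetting and policies are deterministic.

### A.1 Consequences of Forgetting

For every input $u$, with the expectation taken over one coupled step,
$$
\mathbf 1\{g_t(z)\ne g_t(z')\}\le\Delta_t(z,z')\le3,\qquad \mathbb E\,\Delta_{t+1}(z_{t+1},z'_{t+1})\le\rho\,\Delta_t(z,z'). \tag{1}
$$
The first inequality is immediate. The second follows from $\mathbb P(D\ge j)\le2\rho^{2j}$, which gives
$$
\mathbb E\rho^{-D}\le1+\sum_{j\ge1}(\rho^{-j}-\rho^{1-j})\,2\rho^{2j}=1+2\rho .
$$
For the third, play $u$ and then a maximizing rule. If $D'$ is measured from time $t+1$, then $D\ge1+D'$.

**Lemma 2 (Smoothing).** For each $v$ and $j$ there are signed measures $\mu_w$, $|w|=j$, such that for every $\pi$,
$$
\sum_{w\in\pi_j}\big(\|\mu_w\|_1+\rho^{-j}\|vK_w-\mu_w\|\big)\le\|v\| .
$$
In particular, $\sum_{w\in\pi_j}\|vK_w\|\le\|v\|$. Moreover, every test starting at time $t$ belongs to $\mathcal L_t(1)$.

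*Proof.* Let $\ell\ge1$, let $f_o\in\mathcal L_{t+1}(\ell/\rho)$ for each $o$, and put $f=\sum_oK_{(a,o)}f_o$. We claim that $f\in\mathcal L_t(\ell)$. Clearly $|f|\le1$. If $g_t(z)\ne g_t(z')$, then $|f(x,z)-f(x,z')|\le2\le2\ell\Delta_t(z,z')$. Otherwise the two local transitions have the same law. The difference is then at most $2(\ell/\rho)\mathbb E\Delta_{t+1}\le2\ell\Delta_t(z,z')$, by (1).

The terminal payoffs of tests lie in $\mathcal L(1)$, so the claim and backward induction prove the last assertion. Iterating the claim also gives
$$
\sum_{w\in\pi_j}\ \max_{f\in\mathcal L_{t+j}(\rho^{-j})}(vK_w)(f)\le\|v\| .
$$
Finally, $\mathcal L(\ell)$ is the intersection of the polytopes $\{|f|\le1\}$ and $\ell\,\mathcal L(1)$. By linear programming duality, for any $v'$,
$$
\max_{f\in\mathcal L(\ell)}v'(f)=\min_\mu\big(\|\mu\|_1+\ell\|v'-\mu\|\big).
$$
Take $\mu_w$ to be a minimizer for $v'=vK_w$ and $\ell=\rho^{-j}$. ∎

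Lemma 2 and concatenation of tests give
$$
\|\bar v\|_1\le\|v\|_*\le\|v\|\le\|v\|_1,\qquad\sum_{w\in\pi_j}\|vK_w\|_*\le\|v\|_* . \tag{2}
$$
For probability measures $r,r'$ and numbers $p,p'\ge0$, we have $|p-p'|\le\|pr-p'r'\|_*$. The triangle inequality then yields
$$
\max(p,p')\,\|r-r'\|_*\le2\,\|pr-p'r'\|_* . \tag{3}
$$

**Lemma 3 (Domination).** For the words of length $j$ starting at time $t$, there are nonnegative matrices $G_w$ with
$$
G_w(\omega,(x,z))\le s^{2j}\nu_{t+j}(z).
$$
For every $\pi$, the matrix $\sum_{w\in\pi_j}G_w$ is stochastic, and $\sum_{w\in\pi_j}\|v(K_w-G_w)\|\le6\rho^j\|v\|_1$ for all $v$.

*Proof.* Run the system from $\omega$ with the actions of $w$. Alongside it run a shadow copy $z'$ of the external system. The shadow starts from $\nu_t$, is coupled to $z$, and receives the same inputs. Let $G_w(\omega,(x,z))$ be the probability of seeing the observations of $w$ and ending with local state $x$ and shadow state $z$. Stochasticity is immediate.

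Given the past and the current input, the shadow moves according to $P$. Hence the probability of a given input sequence together with a given shadow path is at most the probability of that path when those inputs are fixed in advance. Summing over input sequences and over paths ending in $z$ gives $|U|^j\nu_{t+j}(z)$.

For the last claim it suffices to take $v=\delta_\omega$. Choose any $f_w\in\mathcal L_{t+j}(1)$, and let $W$ be the random word generated by $\pi$. By (1),
$$
\sum_{w\in\pi_j}\big((K_w-G_w)f_w\big)(\omega)=\mathbb E^\pi\big[f_W(x_{t+j},z_{t+j})-f_W(x_{t+j},z'_{t+j})\big]\le2\,\mathbb E\Delta_{t+j}\le6\rho^j .
$$
Maximizing over the $f_w$ completes the proof. ∎

**Lemma 4 (Sampling).** Let $V_1,\dots,V_N$ be i.i.d. random signed measures at time $t$ with $\|V_i\|_1\le B$. Put $\xi=N^{-1}\sum_iV_i-\mathbb EV_1$.

1. For $j\le h-t$,
$$
\mathbb E\max_\pi\sum_{w\in\pi_j}\|\xi K_w\|\le12\rho^j\,\mathbb E\|V_1\|_1+\frac{Bs^{4j+1}}{\sqrt N}.
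$$
2. If $B=1$ and $\eta\in(0,1)$, then $N=(2/\eta)^{O(\tau\log s)}\log(2/\delta)$ samples ensure $\|\xi\|_*\le\eta$ with probability $1-\delta$.

*Proof.* By Lemma 3, the maximum in part 1 is at most $6\rho^j\|\xi\|_1+\sum_{|w|=j}\|\xi G_w\|_1$. We have $\mathbb E\|\xi\|_1\le2\mathbb E\|V_1\|_1$. Since $|(V_iG_w)(x,z)|\le Bs^{2j}\nu_{t+j}(z)$, a variance bound gives
$$
\mathbb E|(\xi G_w)(x,z)|\le Bs^{2j}\nu_{t+j}(z)/\sqrt N .
$$
Sum over $z$, over $x$, and over the at most $s^{2j}$ words.

For part 2, cut each test at depth $j$ to obtain
$$
\|\xi\|_*\le\sum_{|w|<j}\|\overline{\xi K_w}\|_1+\max_\pi\sum_{w\in\pi_j}\|\xi K_w\|,
$$
omitting words that pass the horizon. The first sum has expectation at most $s^{2j+2}/\sqrt N$. With $j=\lceil2\tau\log_2(48/\eta)\rceil$ and $N$ as stated, part 1 gives $\mathbb E\|\xi\|_*\le\eta/2$. Changing one sample changes $\|\xi\|_*$ by at most $2/N$, so McDiarmid's inequality finishes the proof. ∎

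### A.2 Proof of Theorem 2

Counting words, scales and grid coefficients gives at most $\big(s^{6k}J(2\Lambda+1)^{sM}\big)^n$ codewords. This proves the size bound. For the error bound we first treat one stage.

**Lemma 5.** Let $v$ be a signed measure at time $t$ with $\|v\|\le1$, and let $\mathcal G$ be a random grid at time $t+2k$. Split each word of length $3k$ into equal parts, $w=w_1w_2w_3$. Then for every $\pi$,
$$
\mathbb E\sum_{w\in\pi_{3k}}\min_{p\in\mathcal G}\|vK_w-pK_{w_3}\|\le\tfrac14 .
$$

*Proof.* Take $\mu_{w_1}$ from Lemma 2 and $G_{w_2}$ from Lemma 3. Put $\lambda_{w_1w_2}=\mu_{w_1}G_{w_2}$ and $\nu=\nu_{t+2k}$. These lemmas give
$$
|\lambda_{w_1w_2}(x,z)|\le\Lambda\nu(z),\qquad\sum_{w_1w_2\in\pi_{2k}}\|\lambda_{w_1w_2}\|_1\le1 .
$$

Fix $w_1w_2$ and write $\lambda=\lambda_{w_1w_2}$. Round each ratio $\lambda(x,\zeta_l)/\nu(\zeta_l)$ to a neighbouring integer $\beta_{l,x}$, independently and without bias. Rounding never reverses a sign. So the i.i.d. measures $V_l=\sum_x\beta_{l,x}\delta_{(x,\zeta_l)}$ satisfy
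$$
\mathbb EV_l=\lambda,\qquad\mathbb E\|V_l\|_1=\|\lambda\|_1,\qquad\|V_l\|_1\le s\Lambda .
$$
Their average $p=p_{w_1w_2}$ belongs to $\mathcal G$. Now decompose
$$
vK_w-pK_{w_3}=(vK_{w_1}-\mu_{w_1})K_{w_2w_3}+\mu_{w_1}(K_{w_2}-G_{w_2})K_{w_3}+(\lambda-p)K_{w_3},
$$
and sum the seminorms over $w\in\pi_{3k}$.

The first term contributes at most $\rho^k$, by Lemma 2. The second contributes at most $6\rho^k$, by Lemmas 2 and 3. For the third, apply Lemma 4(1) to each $w_1w_2$. Its expected contribution is at most
$$
12\rho^k+s^{2k}\cdot s\Lambda\cdot s^{4k+1}/\sqrt M=12\rho^k+\tfrac18 .
$$
Since $\rho^k=2^{-8}$, the total is at most $19/256+1/8<1/4$. ∎

We now iterate. For each $i\le n$ and $w\in\pi_{3ki}$ we construct a measure $c(w)$ and a scale $\sigma(w)>0$. They depend only on $\mathcal G_0,\dots,\mathcal G_{i-1}$ and satisfy
$$
\|vK_w-c(w)\|\le\sigma(w).
$$
For the empty word take $c=0$ and $\sigma=1$.

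Given $w$, condition on the earlier grids. Apply Lemma 5 to $(vK_w-c(w))/\sigma(w)$, the continuation of $\pi$ after $w$, and the grid $\mathcal G_i$. For each continuation $w'$ of length $3k$, let $p$ attain the minimum and let $e$ be its value. Then $e\le1$, because $0\in\mathcal G_i$. Set
$$
c(ww')=c(w)K_{w'}+\sigma(w)\,pK_{w'_3},\qquad\sigma(ww')=\sigma(w)\,\frac{\max(1,\lceil Je\rceil)}{J}.
$$
This preserves the invariant. The conditional expectation of $\sum_{w'}\sigma(ww')$ is at most $\sigma(w)(1/4+s^{3k}/J)=\sigma(w)/2$.

After $n$ stages every $c(w)$ is a codeword, and $\mathbb E\sum_{w\in\pi_m}\sigma(w)\le2^{-n}$. ∎

### A.3 Proof of Lemma 1

Put $v=(r-r')/2$, so that $\|v\|\le1$. We estimate $\|v\|_*$ to within $\eta/2$. In this proof let
$$
n=\lceil\log_2(96h/\eta)\rceil,\qquad m=3kn,\qquad\eta_0=\eta/(8hs^m).
$$
Let $B=\lfloor(h-t)/m\rfloor$ and $t_j=t+jm$ for $0\le j\le B$.

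*Construction.* We define sets of tests $\Gamma_j\subseteq\Gamma_j^+$ starting at $t_j$, working backwards. The set $\Gamma_B^+$ contains all tests from $t_B$; these have depth less than $m$. For $j<B$, the set $\Gamma_j^+$ contains the tests that, on each branch, either stop before $t_{j+1}$ or continue at $t_{j+1}$ with a member of $\Gamma_{j+1}$.

For $j=B,\dots,1$, draw a codebook $\mathcal C_j$ for $[t_{j-1},t_j]$. For each $c\in\mathcal C_j$, find a test in $\Gamma_j^+$ that maximizes $c(\psi)$ to within $\eta_0$. These tests form $\Gamma_j$. Finally, output an estimate of $\max_{\psi\in\Gamma_0^+}v(\psi)$ to within $\eta_0$.

*Cost.* For $\psi\in\Gamma_j^+$, the number $c(\psi)$ is a signed sum of at most $s^{m+2}$ quantities of the forms
$$
\overline{cK_w}(x,y)\quad(|w|<m),\qquad(cK_w)(\psi')\quad(|w|=m,\ \psi'\in\Gamma_{j+1}).
$$
By Definition 4, each quantity is a linear combination of at most $nsM$ expectations of $[-1,1]$-valued variables. The absolute coefficients sum to at most $ns\Lambda$.

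To sample one such variable, restore a checkpoint with the prescribed local state and play the prescribed actions. Return zero unless the prescribed observations occur. If they do, return the indicator of $(x,y)$ or the payoff of a run of $\psi'$. Tests are stored as trees with pointers into $\Gamma_{j+1}$, so one sample costs $O(h)$.

By Hoeffding's inequality, we can estimate all these quantities, and the corresponding ones for $v$, to within $\eta_0/(2s^{m+2})$ with total failure probability $1/12$. Dynamic programming over the tree of words then performs the required maximizations. Since $|\Gamma_j|\le2^{Hn}$ and $s^m=(h/\eta)^{O(\tau\log s)}$, the cost is $(h/\eta)^{s^{O(\tau)}}$.

*Accuracy.* Fix a test $\psi^*$ with $v(\psi^*)=\|v\|_*$. It does not depend on the codebooks. Let $W_j$ be its set of branches of length $jm$. Let $S_j$ be the contribution to $v(\psi^*)$ of its leaves before time $t_j$. Define
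$$
F_j=S_j+\sum_{w\in W_j}\max_{\psi\in\Gamma_j^+}(vK_w)(\psi).
$$
Then $F_B\ge\|v\|_*\ge F_0$, and $F_0$ is the number that we estimate. Following $\psi^*$ for one block shows that
$$
F_{j-1}\ge S_j+\sum_{w\in W_j}\max_{\psi\in\Gamma_j}(vK_w)(\psi). \tag{4}
$$

Write $w\in W_j$ as $w'w''$ with $w'\in W_{j-1}$, and put $\lambda_{w'}=\|vK_{w'}\|$. By Lemma 2, $\sum_{w'}\lambda_{w'}\le1$. If $\lambda_{w'}=0$, then $vK_w$ vanishes on all tests and can be ignored.

Otherwise let $e_w$ be the distance in $\|\cdot\|$ from $vK_w/\lambda_{w'}$ to $\mathcal C_j$. Suppose that the estimates are accurate, and use the test selected for a nearest codeword. Since tests lie in $\mathcal L(1)$,
$$
\max_{\psi\in\Gamma_j^+}(vK_w)(\psi)-\max_{\psi\in\Gamma_j}(vK_w)(\psi)\le\lambda_{w'}(2e_w+\eta_0).
$$
Together with (4), this gives
$$
\|v\|_*-F_0\le hs^m\eta_0+\Xi,\qquad\Xi=2\sum_{j=1}^B\sum_{w\in W_j}\lambda_{w'}e_w .
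$$

For fixed $w'$, the words $w''$ agree with a single policy. Theorem 2 therefore gives $\mathbb E\,\Xi\le2h2^{-n}\le\eta/48$, so $\Xi\le\eta/4$ with probability at least $11/12$. Thus, with probability at least $5/6$, the output has error at most $\eta/8+\eta/4+\eta_0\le\eta/2$. Take the median of $O(\log(2/\delta))$ repetitions. ∎

### A.4 Proof of Theorem 1

Use the parameters $\theta,n,m$ of Algorithm 1, and note that $m=3kn$. Put $\eta=\theta^2/(16s^m)$ and $\hat v_{qw}=\hat p_{qw}r_{qw}$.

Given the earlier computation, $\hat v_{qw}$ is an average of $N$ i.i.d. nonnegative measures of mass at most one, with mean $qK_w$. Choose $N$ by Lemma 4(2) so that
$$
\|\hat v_{qw}-qK_w\|_*\le\eta \tag{5}
$$
fails with probability at most $\delta'$. Run each distance estimate with the same failure probability. We first assume that all estimates succeed, and fix $\delta'$ at the end.

*Size.* We claim that at most $2^{Hn+1}$ members of $\mathcal R_j$ are new. Fix the execution through block $j$, and let $\pi^q$ be a policy witnessing that $q$ is new. For the analysis only, draw an independent codebook $\mathcal C$ for this block. By Theorem 2, (2) and (5),
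$$
\mathbb E\sum_{w\in\pi^q_m}\min_{c\in\mathcal C}\|\hat v_{qw}-c\|_*\le2^{-n}+s^m\eta\le\theta^2/8 .
$$
By Markov's inequality and averaging, some realization of $\mathcal C$ makes this sum at most $\theta^2/4$ for at least half of the new $q$. For each such $q$, the uncovered words in $\pi^q_m$ have mass greater than $\theta$. Hence there are an uncovered word $w$ and a codeword $c(q)$ with
$$
\|\hat v_{qw}-c(q)\|_*<\theta\hat p_{qw}/4 .
$$

Suppose that $c(q)=c(q')$, where $q$ was treated before $q'$ and the chosen words are $w$ and $w'$. Then (3) gives $\|r_{qw}-r_{q'w'}\|_*\le\theta$, so their estimated distance is at most $2\theta$. But $r_{qw}$ was already in $\mathcal R_{j+1}$ when $q'$ was treated. So $w'$ was covered, a contradiction.

The map $q\mapsto c(q)$ is therefore injective, which proves the claim. It follows that $|\mathcal R_{j+1}|\le2^{Hn+1}s^{2m}$. The AIP has size at most $2^{Hn+1}s^{4m}=(h/\varepsilon)^{s^{O(\tau)}}$.

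The first $q$ treated is always new, since $\sum_{w\in\pi_m}\hat p_{qw}\ge1-s^m\eta>\theta$. Thus $\Phi$ is well defined.

*Error.* Let $p_{qw}$ be the mass of $qK_w$. By (5), $|p_{qw}-\hat p_{qw}|\le\eta$. Merging does not move the successors of a new $q$. For any other $q$, it moves a covered successor by at most $3\theta$ and an uncovered one by at most $2$. So for every $q$ and $\pi$,
$$
\sum_{w\in\pi_m}\|qK_w-p_{qw}\Phi(q,w)\|_*\le2s^m\eta+3\theta(1+s^m\eta)+2\theta\le6\theta . \tag{6}
$$

For a history $d$ of length $jm$, let $q(d)\in\mathcal R_j$ be the representative reached. Define weights by $\tilde p_\emptyset=1$ and $\tilde p_{dw}=\tilde p_d\,p_{q(d)w}$. They sum to one over $\pi_{jm}$. Induction on $j$, using (2) and (6), gives
$$
\sum_{d\in\pi_{jm}}\|bK_d-\tilde p_d\,q(d)\|_*\le6j\theta .
$$
For $t=jm+i$ with $0\le i<m$, write histories as $dw$ with $|w|=i$. By (2) and (5),
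$$
\sum_{dw\in\pi_t}\|bK_{dw}-\tilde p_d\,\hat p_{q(d)w}\,r_{q(d)w}\|_*\le6j\theta+s^m\eta\le7h\theta .
$$
The measure $bK_{dw}$ is the probability of $dw$ under $\pi$ times the exact posterior. By (3) and (2), the mean prediction error at time $t$ is at most $14h\theta=\varepsilon$.

*Cost and confidence.* Whether $q$ is new is decided by dynamic programming over the words of length at most $m$. Abort if $\Phi$ is undefined or some $\mathcal R_j$ exceeds the size bound. Neither happens while the estimates succeed.

The algorithm then makes at most $E=(h/\varepsilon)^{s^{O(\tau)}}$ estimates. Take $\delta'=\delta/E$ and apply a union bound. Lemmas 1 and 4 give the stated cost. ∎

### A.5 Proof of Corollary 1

Fix a policy. Let $\mathsf P_t$ and $\hat{\mathsf P}_t$ be the laws of $d_t$ in the true and approximate models. Let $\mathsf Q_t$ and $\hat{\mathsf Q}_t$ be the kernels that extend a history by one step. Then
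$$
\mathsf P_{t+1}-\hat{\mathsf P}_{t+1}=\mathsf P_t(\mathsf Q_t-\hat{\mathsf Q}_t)+(\mathsf P_t-\hat{\mathsf P}_t)\hat{\mathsf Q}_t . \tag{7}
$$
The first term has $1$-norm at most $\varepsilon$, so $\|\mathsf P_t-\hat{\mathsf P}_t\|_1\le t\varepsilon$. The expected rewards at time $t$ therefore differ by at most $(t+1)|R|\varepsilon$, and the values by at most $h^2|R|\varepsilon$.

This holds for every history-dependent policy. In the approximate model, backward induction on the memory states finds a policy that is optimal among all of them. Both bounds follow. For the last claim, apply Theorem 1 with error $\varepsilon/(2h^2)$. ∎

## B Lower Bound Proofs

### B.1 Proof of Theorem 3

Over $\mathbb F_2$, the forms $\xi_0,\ \xi_0\oplus\xi_1,\ \dots,\ \xi_{n-1}\oplus\xi_n,\ \xi_n$ satisfy exactly one nontrivial relation, namely that their sum is zero. So under any fixed action sequence whose first $n$ entries differ from the key, $y_0,\dots,y_{n+1}$ are independent fair bits.

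Compare with a null system in which they are always independent fair bits. Draw the key uniformly. Let the learner use $N<2^{n-2}$ episodes, and regard one run of its output policy as episode $N+1$.

The probability of a transcript is the product of the learner's action probabilities and the probabilities of the sources under those fixed actions. Hence a transcript in which no episode plays the key has the same probability in both systems.

In the null system the transcript is independent of the key. There the key is played with probability at most $(N+1)2^{-n}\le1/4$, and the final guess is right with probability $1/2$. In the true system the final guess is therefore right with probability at most $3/4$. Since $V^*=h/2$, the loss averaged over keys is at least $h/8$.

For part 2, play the key. Given all of $d_{n+1}$ except $o_0$, the bit $y_{n+1}$ is fair. Given all of $d_{n+1}$, it is determined. Any prediction that ignores $o_0$ thus has mean error at least $1$. ∎

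### B.2 Proof of Theorem 4

Let $k=\lfloor\tau/3\rfloor$, $n=s^k$ and $h=(2T+1)k$ for an integer $T\ge1$. There is a single action, and $o_t=x_{t+1}=y_t$. Elements of $\mathbb Z_n$ are emitted as $k$ digits in base $s$.

In round $j=1,\dots,T$ the system draws independent uniform $\xi_j,\zeta_j\in\mathbb Z_n$ and a hidden coin $C_j\sim\mathrm{Bernoulli}(1/j)$. It emits
$$
(c_j,i_j)=\begin{cases}(\xi_j-\xi_{j-1},\ \zeta_j)&\text{if }C_j=0,\\(\zeta_j,\ \xi_j)&\text{if }C_j=1.\end{cases}
$$
Its state during the round is $(\xi_j,c_j,i_j)$. After round $T$ it emits $\xi_T$, and $y_h=0$.

Consider two copies that share their fresh variables. They can disagree only during the current round and the next $k$ steps. So $D<3k\le\tau$, and the system is $\tau$-forgetting.

Given all coins and all earlier variables, $(c_j,i_j)$ is uniform on $\mathbb Z_n^2$. The emitted pairs are thus i.i.d. uniform and independent of the coins. The last round $j$ with $C_j=1$ is uniform on $\{1,\dots,T\}$, and for that round $\xi_T=i_j+c_{j+1}+\dots+c_T$. The posterior $\beta$ of $\xi_T$ after round $T$ is therefore the empirical distribution of
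$$
i_j+c_{j+1}+\dots+c_T,\qquad j=1,\dots,T .
$$
These $T$ values are i.i.d. uniform. By Stirling's formula, $\beta$ takes each possible value with probability $O_n(T^{-(n-1)/2})$.

Let $q$ be the memory, after round $T$, of an AIP with error at most $1/h$. Chaining its next $k$ predictions defines a law $\hat\beta_q$ on $\mathbb Z_n$. Applying (7) conditionally on the history gives
$$
\mathbb E\|\beta-\hat\beta_q\|_1\le k/h<1/(2T).
$$
So $\|\beta-\hat\beta_q\|_1<1/T$ with probability at least $1/2$. Distinct empirical distributions are at least $2/T$ apart, so each $q$ accounts for at most one value of $\beta$ on this event. There must be $\Omega_n(T^{(n-1)/2})$ memory states. ∎

### B.3 Proof of Theorem 5

If $\limsup_j\gamma(j)^{1/j}<1$, then $\gamma(j)\le C\alpha^j$ for some $C\ge1$ and $\alpha<1$. The first step in the proof of Observation 1 gives a fixed $\tau$, and Theorem 1 applies.

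Suppose instead that the limit superior is $1$. Let
$$
h=2n,\qquad p=\frac{\min(1,\gamma(h))}{4n},\qquad\varepsilon=\frac{p}{4n}.
$$
Use a single action and $o_t=x_{t+1}=y_t\in\{0,1\}$. In the first $n$ steps, the system emits and stores fresh fair bits $B_0,\dots,B_{n-1}$. At time $n+i$ it emits $B_iC_i$, where $C_i$ is a fresh $\mathrm{Bernoulli}(p)$ coin. Finally, $y_h=0$.

Two copies that share their fresh variables can disagree after their starting time only if some $C_i=1$. This has probability at most $np\le\gamma(h)$. Since $D\le h$, $\gamma$ is nonincreasing and $\gamma(0)\ge1$, the system has profile $\gamma$.

Take an AIP of error at most $\varepsilon$. The exact conditional probability of $y_{n+i}=1$ is $pB_i$. Decode $B_i$ by comparing the predicted probability with $p/2$. A wrong decision requires a prediction error of at least $p$. So all $n$ decisions are right with probability at least $1-n\varepsilon/p=3/4$.

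With probability at least $1-np\ge3/4$, all observations in the second half are zero. On the intersection of the two events, the string $B_0\cdots B_{n-1}$ is a fixed function of the memory at time $n$. The AIP therefore has size at least $2^{n-1}$.

However, $h/\varepsilon=32n^3/\min(1,\gamma(2n))$. By the assumption on the limit superior and the monotonicity of $\gamma$, this is $2^{o(n)}$ along a subsequence. No polynomial in $h/\varepsilon$ can bound the size. ∎
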